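\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Prop}{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newtheorem{Example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Pb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cJ}{\mathcal J}
\newcommand{\x}{\mathbf x}
\newcommand{\z}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\hz}{\widehat z}
\newcommand{\hbz}{\widehat{\mathbf z}}
\newcommand{\oJ}{\overline J}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\hit}{hit}

\begin{document}

\title{A short proof of the conditional sampling formula for max-linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prediction in a max-linear model rests on the formula of Wang and Stoev for the conditional law of the factors given the observations. We give a short proof of this formula under its original hypotheses. The proof uses Fubini's theorem and one observation: an order-preserving homogeneous map cannot enlarge a box $[\bu,t\bu]$. This observation explains both the weights in the formula and the fact that only the smallest hitting scenarios contribute. The product form used for sampling is obtained by a separate argument of a few lines.
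\end{abstract}

\section{Introduction}

\subsection{Motivation}

Max-stable random fields are the standard models for spatial extremes, and their finite-dimensional laws can be approximated by \emph{max-linear models}
\begin{equation}\label{eq:model}
X_i=\bigvee_{j=1}^p a_{i,j}Z_j,\quad i=1,\dots,n,\qquad\text{in short}\quad \X=A\odot\Z .
\end{equation}
Here $A=(a_{i,j})$ is a known non-negative matrix and the \emph{factors} $Z_j$ are independent non-negative random variables with densities. To predict the field at unobserved sites, one needs the conditional law of $\Z$ given $\X=\x$.

Wang and Stoev \cite{WS} found this law. The observation $\x$ places an upper bound on each factor, and the set of factors that attain their bounds is called a \emph{hitting scenario}. The conditional law is a mixture, with explicit weights, over the scenarios of smallest cardinality. The proof requires care because the law of $\X$ may charge overlapping sets of several dimensions, so that the elementary Bayes formula does not apply.

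In this note, we prove the formula as follows. Under a scenario $J$, the vector $\X$ and the factors $(Z_j)_{j\in J}$ determine each other. Each scenario thus provides coordinates on a part of the range of $\X$, and Fubini's theorem gives its contribution in those coordinates. It remains to compare two scenarios. The change of coordinates between them is order-preserving and homogeneous, so it cannot increase the measure $\prod_j \dd z_j/z_j$. Between scenarios of equal size we can apply this in both directions, and the measure is preserved. From a smaller scenario to a larger one, the image is a null set. These two conclusions are all that the formula requires.

\subsection{Earlier Proofs and Related Ideas: a Brief Review}

The proof in \cite{WS} first determines the almost sure structure of a random \emph{hitting matrix} and uses it to factorize the candidate formula. It then splits the range of $\X$ according to the hitting matrix, selects coordinates on each piece, computes the density of $\X$ in them, and changes variables back to $\Z$. Our proof of the formula needs no hitting matrix, no factorization and no preliminary exclusion of ties.

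Dombry and Eyi-Minko \cite{DE} treated max-infinitely divisible fields by separating the extremal from the sub-extremal points of a Poisson process. Step~1 of our proof is the finite counterpart of that separation. Their scenario probabilities are Radon--Nikodym derivatives, which they evaluate for absolutely continuous exponent measures, a case that in general excludes \eqref{eq:model}. Oesting and Schlather \cite{OS} obtained explicit probabilities for mixed moving maxima through martingale limits. Am\'endola et al.~\cite{AKLT} described the conditional laws in max-linear Bayesian networks by means of impact graphs.

The ingredients that we combine are known. The description of the solutions of $A\odot\z=\x$ by upper bounds and covers is classical in max-algebra (see Cuninghame-Green \cite{CG} and Butkovi\v c \cite{B}). The box argument is the multiplicative form of the non-expansiveness of monotone maps that commute with constants (Crandall and Tartar \cite{CT}). The coordinates that we use are, up to inversion, the tropical duality map studied by Develin and Sturmfels \cite{DS}, which Hollings and Kambites \cite{HK} showed to be an isometry in Hilbert's projective metric. Reference measures that give priority to the lowest dimension appear in Radul and Alexeev \cite{RA} and in Saad \cite{S}. Finally, the measure $\prod_j\dd z_j/z_j$ already occurs in \cite{WS}, as do multiplicative windows, in a heuristic limit argument. Our contribution is to compare the scenarios with one another directly by means of boxes. No result from these works is used in the proofs.

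\section{Conditional Laws in Max-Linear Models}

\subsection{Intuition and Main Formula}

We write $\R_+=(0,\infty)$, order vectors componentwise, and put $\z_J=(z_j)_{j\in J}$. As in \cite{WS}, every row and every column of $A$ is required to contain a positive entry (\emph{Assumption A}). For $\x\in\R_+^n$, let
\[
\hz_j=\hz_j(\x):=\min_{i:\,a_{i,j}>0}\frac{x_i}{a_{i,j}}\in\R_+,\qquad j=1,\dots,p .
\]
Then $A\odot\z\le\x$ if and only if $\z\le\hbz(\x)$. The \emph{hitting scenario} of $\z\in\R_+^p$ is
\[
\hit(\z):=\{j: z_j=\hz_j(A\odot\z)\},
\]
and $\cJ(\x):=\{\hit(\z):A\odot\z=\x\}$ is the family of scenarios compatible with $\x$. The smallest cardinality of a member of $\cJ(\x)$ is the \emph{rank} $r(\x)$, and $\cJ_r(\x)$ consists of the members of that cardinality. Both families are empty when $\x\notin A\odot\R_+^p$.

\begin{Example}\label{ex:1}
Let $X_1=Z_1\vee 2Z_3$ and $X_2=Z_2\vee 2Z_3$.
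\begin{itemize}
\item[(i)] If $x_1<x_2$, then $\hbz=(x_1,x_2,x_1/2)$ and $\cJ_r(\x)=\{\{1,2\},\{2,3\}\}$. The two scenarios give the coordinates $(z_1,z_2)$ and $(z_3,z_2)$, related by $z_3=z_1/2$. This change alters Lebesgue measure, but $\dd z_3/z_3=\dd z_1/z_1$.
\item[(ii)] If $\x=(t,t)$, then $\hbz=(t,t,t/2)$ and $\cJ_r(\x)=\{\{3\}\}$. The scenario $\{1,2\}$ is also compatible with $\x$, but in its coordinates the diagonal is a null set.
\end{itemize}
\end{Example}

Let $f_j$ be a finite-valued Borel density of $Z_j$, and let $F_j$ be its distribution function. Define
\begin{equation}\label{eq:w}
w_J(\x):=\prod_{j\in J}\hz_jf_j(\hz_j)\prod_{k\notin J}F_k(\hz_k),\qquad
W(\x):=\sum_{J\in\cJ_r(\x)}w_J(\x).
\end{equation}
Let $\nu_J(\x,\cdot)$ be the product probability measure on $\R_+^p$ whose $j$-th marginal is $\delta_{\hz_j}$ for $j\in J$, and whose $k$-th marginal is the law of $Z_k$ given $Z_k<\hz_k$ for $k\notin J$. This makes sense whenever $w_J(\x)>0$. Terms of weight zero are read as zero throughout.

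\begin{Thm}[Wang and Stoev {\cite[Theorem 1]{WS}}]\label{thm:main}
Let $A$ satisfy Assumption A and let $Z_1,\dots,Z_p$ be independent non-negative random variables with densities. Then $W(\X)>0$ almost surely, and
\begin{equation}\label{eq:nu}
\nu(\x,E):=\sum_{J\in\cJ_r(\x)}\frac{w_J(\x)}{W(\x)}\,\nu_J(\x,E),\qquad E\subset\R_+^p\text{ Borel},
\end{equation}
is a regular conditional probability of $\Z$ given $\X$. (Where $W(\x)=0$, take $\nu(\x,\cdot)$ to be the law of $\Z$.)
\end{Thm}

\begin{Rem}
For rectangles $E$, Formula \eqref{eq:nu} is the one stated in \cite{WS}. The densities need not be continuous or positive, and $A$ need not be generic. The proof also shows that $W$ is the density of $\X$ with respect to a measure $\mu$ that depends only on $A$.
\end{Rem}

The proofs are given in Section~\ref{sec:proofs}, and the definition of a regular conditional probability is recalled in the Appendix.

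\subsection{Conditional Sampling: the Product Form}

The sum in \eqref{eq:nu} can have exponentially many terms. The sampling algorithm of \cite{WS} avoids listing them by splitting the factors into blocks.

For $\x\in A\odot\R_+^p$, form the bipartite graph that joins row $i$ to column $j$ when $a_{i,j}\hz_j=x_i$. Its incidence pattern is the hitting matrix of \cite{WS}. The graph has no isolated vertex, by the definition of $\hz_j$ and because $A\odot\hbz=\x$. Let $c=c(\x)$ be the number of its connected components. Write $I_s$ for the rows and $\oJ^{(s)}$ for the columns of the $s$-th component, and let $J^{(s)}\subset\oJ^{(s)}$ consist of the columns joined to every row of $I_s$. For $j\in J^{(s)}$, put
\[
w^{(s)}_j:=\hz_jf_j(\hz_j)\prod_{k\in\oJ^{(s)}\setminus\{j\}}F_k(\hz_k).
\]
Let $\nu^{(s)}_j$ be the product law of the coordinates in $\oJ^{(s)}$ under which the $j$-th equals $\hz_j$ and each other one has the law of $Z_k$ given $Z_k<\hz_k$.

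\begin{Thm}[Wang and Stoev {\cite[Theorem 2]{WS}}]\label{thm:product}
Under the assumptions of Theorem~\ref{thm:main}, the following hold almost surely at $\x=\X$:
\begin{itemize}
\item[(i)] $r(\x)=c(\x)$;
\item[(ii)] $\cJ_r(\x)$ consists exactly of the sets $\{j_1,\dots,j_c\}$ with $j_s\in J^{(s)}$ for each $s$;
\item[(iii)] the measure \eqref{eq:nu} factorizes as
\[
\nu(\x,\cdot)=\bigotimes_{s=1}^c\frac{\sum_{j\in J^{(s)}}w_j^{(s)}\nu_j^{(s)}}{\sum_{j\in J^{(s)}}w_j^{(s)}} .
\]
\end{itemize}
\end{Thm}

To sample, one therefore picks in each block an index $j\in J^{(s)}$ with probability proportional to $w_j^{(s)}$, sets $Z_j=\hz_j$, and draws the remaining factors from their truncated laws.

\section{Examples}

\subsection{Fr\'echet Factors}

If $F_j(z)=\exp(-z^{-\alpha})$ for all $j$, then $zf_j(z)=\alpha z^{-\alpha}F_j(z)$, and
\[
w_J(\x)=\alpha^{|J|}\exp\Big(-\sum_{k=1}^p\hz_k^{\,-\alpha}\Big)\prod_{j\in J}\hz_j^{\,-\alpha}.
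\]
The mixing probabilities in \eqref{eq:nu} are thus proportional to $\prod_{j\in J}\hz_j^{\,-\alpha}$.

Take $\alpha=1$ in Example~\ref{ex:1}. For $x_1<x_2$, the scenarios $\{1,2\}$ and $\{2,3\}$ have probabilities $1/3$ and $2/3$. The reference measure $\mu$ is $\dd x_1\dd x_2/(x_1x_2)$ off the diagonal and $\dd t/t$ on it, and
\[
W(x_1,x_2)=\frac{3}{x_1x_2}\,e^{-3/x_1-1/x_2}\quad(x_1<x_2),\qquad W(t,t)=\frac2t\,e^{-4/t}.
\]
Hence $W\mu$ gives mass $1/4$ to each side of the diagonal and mass $1/2=\Pb(2Z_3>Z_1\vee Z_2)$ to the diagonal itself.

\subsection{Dependent Factors}

The comparison of scenarios does not involve the law of $\Z$, so our proof also covers dependent factors. Suppose that $\Z$ has a joint Borel density $f$ on $\R_+^p$, and set
\[
\kappa_J(\x,E):=\Big(\prod_{j\in J}\hz_j\Big)\int_{\{\bv:\ 0<v_k<\hz_k,\ k\notin J\}}(\ind_Ef)(\hbz_J,\bv)\,\dd\bv .
\]
When $J=\{1,\dots,p\}$, the integral means $(\ind_Ef)(\hbz)$. For independent factors, $\kappa_J=w_J\nu_J$.

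\begin{Prop}\label{prop:dep}
Under Assumption A, Theorem~\ref{thm:main} holds for such $\Z$, with $w_J(\x)\nu_J(\x,E)$ replaced by $\kappa_J(\x,E)$ and $w_J(\x)$ by $\kappa_J(\x,\R_+^p)$. The set where $W=\infty$ is treated like the set where $W=0$.
\end{Prop}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:product}}\label{sec:proofs}

In every dimension, let $\lambda$ denote the measure $\prod_j\dd u_j/u_j$ on the positive orthant, as well as its outer measure. In logarithmic coordinates, $\lambda$ is Lebesgue measure. We begin with the one lemma that we need.

\begin{Lem}\label{lem:box}
Let $1\le k\le m$, and let $\phi:\R_+^k\to\R_+^m$ be order-preserving, with $\phi(t\bu)=t\phi(\bu)$ for all $t>0$. For every Borel set $V\subset\R_+^k$, we have $\lambda(\phi(V))\le\lambda(V)$ if $k=m$, and $\lambda(\phi(V))=0$ if $k<m$.
\end{Lem}

\begin{proof}
For $t>1$, the box $[\bu,t\bu]$ has measure $(\log t)^k$. It is mapped into the box $[\phi(\bu),t\phi(\bu)]$, which has measure $(\log t)^m$. In logarithmic coordinates these boxes are cubes. So, for any $\epsilon>0$, we can cover $V$ by countably many of them, with $\log t\le\epsilon$ and with total measure at most $\lambda(V)+\epsilon$. Therefore
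\[
\lambda(\phi(V))\le\epsilon^{m-k}(\lambda(V)+\epsilon).
\]
Letting $\epsilon\downarrow0$ proves the lemma when $\lambda(V)<\infty$. The general case follows by $\sigma$-finiteness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: one scenario.}
For non-empty $J\subset\{1,\dots,p\}$ and $\bu\in\R_+^J$, put $T_J\bu:=(\max_{j\in J}a_{i,j}u_j)_{i=1}^n$. Let
\[
S_J:=\{\x\in\R_+^n:\ T_J\hbz_J(\x)=\x\}.
\]
A factor with $z_k<\hz_k(\x)$ satisfies $a_{i,k}z_k<x_i$ for all $i$, so it attains none of the maxima. Hence scenarios are non-empty, and
\begin{equation}\label{eq:fibre}
A\odot\z=\x,\ \hit(\z)=J
\iff
\x\in S_J,\ \ \z_J=\hbz_J(\x),\ \ z_k<\hz_k(\x)\ \ (k\notin J).
\end{equation}
In particular, $J\in\cJ(\x)$ if and only if $\x$ lies in the Borel set $S_J$.

Only sets $J$ with $S_J\neq\emptyset$ can be scenarios, and we consider no others. For these, $T_J$ takes values in $\R_+^n$. The continuous maps $\hbz_J$ and $T_J$ are mutually inverse bijections between $S_J$ and the Borel set $U_J:=\{\bu\in\R_+^J:\hbz_J(T_J\bu)=\bu\}$. Let $\mu_J$ be the image of $\lambda|_{U_J}$ under $T_J$, that is,
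\[
\mu_J(B)=\lambda\big(\hbz_J(B\cap S_J)\big).
\]
By \eqref{eq:fibre}, $\hit(\Z)=J$ if and only if $\Z_J\in U_J$ and $Z_k<\hz_k(T_J\Z_J)$ for all $k\notin J$. In that case $\X=T_J\Z_J$. Now $\Z_J$ has $\lambda$-density $\prod_{j\in J}u_jf_j(u_j)$ and is independent of $\Z_{J^c}$. Writing $\x=T_J\bu$, Fubini's theorem gives, for Borel sets $D$ and $E$,
\begin{align}
&\Pb(\X\in D,\ \Z\in E,\ \hit(\Z)=J)\notag\\
&\quad=\int_{U_J}\ind_D(\x)\,\Pb\big((\bu,\Z_{J^c})\in E,\ Z_k<\hz_k(\x)\text{ for }k\notin J\big)\prod_{j\in J}u_jf_j(u_j)\,\lambda(\dd\bu)\notag\\
&\quad=\int_D w_J(\x)\,\nu_J(\x,E)\,\mu_J(\dd\x),\label{eq:one}
\end{align}
where the last equality holds because $\bu=\hbz_J(\x)$ on $U_J$.

\medskip\noindent
\emph{Step 2: two scenarios.}
Let $|K|\le|J|$ and let $B\subset S_J\cap S_K$ be Borel. The map $\phi:=\hbz_J\circ T_K$ from $\R_+^K$ to $\R_+^J$ is order-preserving and homogeneous, and $\hbz_J(B)=\phi(\hbz_K(B))$. By Lemma~\ref{lem:box}, applied in both directions when the sizes are equal,
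\[
\mu_J(B)=0\quad\text{if }|K|<|J|,\qquad\quad \mu_J(B)=\mu_K(B)\quad\text{if }|K|=|J|.
\]
Thus, on each of the finitely many Borel sets where $\cJ(\x)$ is constant, the measures $\mu_J$ with $J\in\cJ_r(\x)$ coincide and all the others vanish. Let $\mu$ be this common measure on each such set, and let it be zero where $\cJ(\x)=\emptyset$. Then
\begin{equation}\label{eq:two}
\mu_J(\dd\x)=\ind\{J\in\cJ_r(\x)\}\,\mu(\dd\x).
\end{equation}

\medskip\noindent
\emph{Step 3: normalization.}
Insert \eqref{eq:two} in \eqref{eq:one} and sum over $J$:
\begin{equation}\label{eq:three}
\Pb(\X\in D,\ \Z\in E)=\int_D\ \sum_{J\in\cJ_r(\x)}w_J(\x)\,\nu_J(\x,E)\ \mu(\dd\x).
\end{equation}
The choice $E=\R_+^p$ shows that the law of $\X$ is $\Pb^{\X}=W\mu$, so $W(\X)>0$ almost surely. The integrand in \eqref{eq:three} is Borel in $\x$, by Fubini's theorem, and equals $\nu(\x,E)W(\x)$. Hence $\nu$ is a probability kernel, and the right-hand side of \eqref{eq:three} is $\int_D\nu(\x,E)\,\Pb^{\X}(\dd\x)$, as required.
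\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:product}]
We condense the ratio argument of \cite[Lemma 1]{WS}. Let $\Gamma$ be the multiplicative group generated by the positive entries of $A$. It is countable and $\Z$ has a density, so almost surely $Z_j/Z_k\notin\Gamma$ for all $j\ne k$. We work on this event, with $\x=\X$.

Since $x_i=a_{i,j}\hz_j$ along each edge of the graph, $\hz_j/\hz_k\in\Gamma$ whenever $j$ and $k$ lie in the same component. So $\hit(\Z)$ contains at most one column from each component. On the other hand, by \eqref{eq:fibre}, a set $J$ belongs to $\cJ(\x)$ if and only if every row has a neighbour in $J$. Every scenario therefore contains at least one column from each component. It follows that $r(\x)=|\hit(\Z)|=c$, which is (i).

A scenario of size $c$ has exactly one column in each component, and that column must be joined to all of $I_s$. Conversely, any such choice of columns is a scenario of size $c$. This is (ii).

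The sets $\oJ^{(s)}$ partition $\{1,\dots,p\}$, so for $J=\{j_1,\dots,j_c\}$ as in (ii) we have $w_J=\prod_s w^{(s)}_{j_s}$ and $w_J\nu_J=\bigotimes_s w^{(s)}_{j_s}\nu^{(s)}_{j_s}$. Summing both identities over $J^{(1)}\times\dots\times J^{(c)}$ and dividing, as we may since $W(\X)>0$ almost surely, gives (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dep}]
In Step 1, integrate the joint density first over the coordinates outside $J$. This gives \eqref{eq:one} with $\kappa_J$ in place of $w_J\nu_J$. Step 2 is unchanged. In Step 3, the identity $\Pb^{\X}=W\mu$ also shows that $W<\infty$ $\mu$-almost everywhere, and the proof ends as before.
\end{proof}

\begin{Rem}
The measure $\mu$ has a geometric meaning, which the proof does not need. Both $T_J$ and $\hbz_J$ are non-expansive for the metric $\max_i|\log x_i-\log y_i|$, so $S_J$ and $U_J$ are isometric. Consequently, on the set $\{r(\x)=k\}$, $\mu$ is the $k$-dimensional Hausdorff measure of this metric, defined by sums of $k$-th powers of diameters. This choice of metric is the reason why no Jacobian appears in \eqref{eq:w}, apart from the factors $\hz_j$.
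\end{Rem}

\appendix
\section{Regular conditional probability}

A \emph{regular conditional probability} of $\Z$ given $\X$ is a function $\nu(\x,E)$, of a point $\x\in\R_+^n$ and a Borel set $E\subset\R_+^p$, with three properties:
\begin{itemize}
\item[(i)] it is a probability measure in $E$ for each $\x$;
\item[(ii)] it is Borel in $\x$ for each $E$;
\item[(iii)] $\Pb(\X\in D,\ \Z\in E)=\int_D\nu(\x,E)\,\Pb^{\X}(\dd\x)$ for all Borel sets $D$ and $E$.
\end{itemize}
Property (iii) determines $\nu(\cdot,E)$ almost everywhere for each $E$, and the Borel sets are generated by a countable algebra. Hence any two versions agree as measures for $\Pb^{\X}$-almost every $\x$, and Theorem~\ref{thm:main} identifies every version.

\end{document}
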